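\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bmhead}[1]{\paragraph{#1.}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{Limits of Model-based Reinforcement Learning\\ with Contractive Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

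\begin{document}
\maketitle

\begin{abstract}
Regret bounds for kernel-smoothing reinforcement learning contain the state dimension $d$ twice: once for the states that must be visited, and once for the value functions against which the model is tested. With finitely many actions, Long, Li and Wu (2026) obtain regret $\widetilde O(H^{\frac{d+3}{d+2}}K^{\frac{2d}{2d+1}})$ over $K$ episodes of length $H$, provided that the transitions contract the Wasserstein distance at a rate $\lambda_p<1$. We determine how much of the second $d$ is necessary when the model has to serve every Lipschitz reward. With $A$ actions, the answer is governed by
\[
D=d+\max\Big\{2,\ \min\Big\{d,\ \frac{\log A}{\log(1/\lambda_p)}\Big\}\Big\}.
\]
For $H\ge\log_AK$, and up to logarithmic factors, the minimax planning error after $K$ episodes is $HK^{-1/D}$. The best bound that can hold both for the regret and for $K$ times the planning error is $HK^{D/(D+1)}$. If the reward is chosen adaptively in each episode, the minimax regret of learners that remember only transitions is $HK^{(D-1)/D}$. The contraction rate thus enters the exponent, and for $d\ge3$ there are two phase transitions. If $A\lambda_p^d\ge1$, the exponent $\frac{2d}{2d+1}$ cannot be improved without giving up the model. If $A\lambda_p^2\le1$, serving all rewards costs no more than serving one.
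\end{abstract}

\noindent\textbf{Keywords:} Reinforcement learning, Minimax lower bound, Reward-free exploration, Wasserstein contraction

\section{Introduction}

The finite-sample theory of reinforcement learning (RL) is most complete for tabular Markov decision processes (MDPs), where optimistic planning in an estimated model attains the minimax regret \citep{azar2017}. On a continuous state space, the model is instead estimated by averaging nearby observations \citep{ormoneit2002}. Regret bounds for this approach were first proved under Lipschitz assumptions by \citet{domingues2021}.

\citet{long2026} recently sharpened those bounds. For a bandwidth $\sigma$, their algorithm KBVI-BUCB has regret
\begin{equation}\label{eq:source}
\widetilde O\Big(\sqrt{H^3K|\cC_\sigma|}+H^2|\cC_\sigma||\widetilde\cC_\sigma|+HK\sigma\Big),
\end{equation}
where $|\cC_\sigma|\approx\sigma^{-d_{SA}}$ and $|\widetilde\cC_\sigma|\approx\sigma^{-d_S}$ are covering numbers of the state--action space and of the state space. Their choice of $\sigma$ gives the exponent $\frac{d_{SA}+d_S}{d_{SA}+d_S+1}$ in $K$, and they ask about the gap to the bandit exponent $\frac{d_{SA}+1}{d_{SA}+2}$. The gap comes from the middle term of \eqref{eq:source}, which pays for a model that is accurate against all Lipschitz value functions at once. They also assume that the Lipschitz constant $\lambda_p$ of the transitions is below one. In their analysis this only keeps the Lipschitz constant of the value functions independent of $H$.

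If the regret for one fixed reward is all that matters, Q-learning already has the bandit exponent \citep{sinclair2019,song2019}. But accuracy against all value functions is a main reason to learn a model, since it lets one change the reward and plan again. We therefore ask how far the product $|\cC_\sigma||\widetilde\cC_\sigma|$, and the exponent that it produces, can be reduced by a learner that keeps this ability.

With finitely many actions, so that $d_{SA}=d_S=d$, the answer depends on $\lambda_p$. At resolution $\sigma$, a contractive system retains only the effect of its last $\log(1/\sigma)/\log(1/\lambda_p)$ actions. Noise can spread the state over all $\sigma^{-d}$ cells. The number of cells that a policy can select, however, is only of order $\sigma^{-\kappa}$. Here $\kappa$, and the exponent $D$ that results from it, are
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{d,\frac{\log A}{\log(1/\lambda_p)}\Big\},\qquad D=d+\max\{2,\kappa\}.
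\end{equation}
We show that the covering number $|\widetilde\cC_\sigma|$ has to be paid $\sigma^{-\kappa}$ times, and not more often.

\begin{table}[t]
\centering\small
\caption{Regret with finitely many actions in state dimension $d\ge3$. The exponent $D\in[d+2,2d]$ is defined in \eqref{eq:kappa}. The last two rows assume a fixed initial state and $H\ge\log_AK$. The last row concerns learners that remember only transitions.}
\label{table1}
\medskip
\begin{tabular}{l|l|l}
\toprule
Paper & Requirement & Regret\\
\midrule
\citet{domingues2021} & one reward & $\widetilde O(H^3K^{\frac{2d}{2d+1}})$\\
\citet{long2026} & one reward & $\widetilde O(H^{\frac{d+3}{d+2}}K^{\frac{2d}{2d+1}})$\\
\citet{sinclair2023}, AdaMB & one reward & $\widetilde O(H^{3/2}K^{\frac{2d-1}{2d}})$\\
\citet{sinclair2019}, model-free & one reward & $\widetilde O(H^{5/2}K^{\frac{d+1}{d+2}})$\\
This paper & one reward and a reusable model & $\widetilde\Theta(HK^{\frac{D}{D+1}})$\\
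This paper & adaptively chosen rewards & $\widetilde\Theta(HK^{\frac{D-1}{D}})$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{table1} compares the resulting rates with earlier ones. Our contributions are the following.
\begin{enumerate}
\item We prove lower bounds for every $H\ge3$ (Theorem~\ref{thm:lower}). Up to logarithmic factors, planning within $\eps H$ of the optimum for all Lipschitz rewards requires
\begin{equation}\label{eq:N}
N_H(\eps)=\eps^{-d}\max\big\{\eps^{-2},\ \min\{A^H,\eps^{-\kappa}\}\big\}
\end{equation}
episodes, and collecting the data can cost regret $HN_H(\eps)$. For $d\ge2$ and $A\lambda_p^d\ge1$ this yields exactly the exponent in $K$ of \citet{long2026}.
\item We give an algorithm that matches these bounds up to logarithmic factors (Theorem~\ref{thm:upper}). For $d\ge3$, the sample complexity $\eps^{-d-2}$ of a single known reward is attainable for all rewards and all horizons if and only if $A\lambda_p^2\le1$.
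\item We show that the saving cannot come from a better estimate of each transition law. Estimating these laws in Wasserstein distance takes at least of order $\eps^{-2d}$ episodes for every $\lambda_p$ (Proposition~\ref{prop:W1}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} defines the problems. Section~\ref{sec:alg} describes the algorithm. The results are stated in Section~\ref{sec:theory}, their proofs are outlined in Section~\ref{sec:overview}, and Section~\ref{sec:discussion} lists what remains open. Complete proofs are in the appendices.

\section{Related works}\label{sec:related}

We describe the closest results and the origin of the tools that we use.

\bmhead{Model-based RL in metric spaces} Besides the kernel methods above, \citet{sinclair2023} analyse the adaptive partitioning algorithm AdaMB, which estimates the transition law of each cell in Wasserstein distance. For $d_S>2$ its exponent also contains the state dimension twice. Without contraction, the regret can be exponential in $H$ \citep{maran2024}.

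\bmhead{Lower bounds for one reward} The exponent $\frac{d+1}{d+2}$ comes from nonparametric contextual bandits \citep{rigollet2010,slivkins2014}. It passes to MDPs by placing bandit problems in sequence \citep{sinclair2019,sinclair2023}. The term $\eps^{-d-2}$ of our lower bound is this known construction, adapted to specified rewards. The other term of \eqref{eq:N} is the new one.

\bmhead{Reward-free exploration} \citet{jin2020} introduced the problem of exploring once and then planning for every reward. In the tabular case its cost is quadratic in the number of states. The dependence on the horizon was sharpened by \citet{menard2021} and \citet{ridel2026}, and \citet{chen2026} treat a finite known list of rewards. The lower bound of \citet{jin2020} attaches unknown distributions to the leaves of a tree, selects a leaf through the reward, and ends with a packing argument. We follow that plan, and the issue is how large a tree a contraction permits. Our tree is a self-similar set in the sense of \citet{hutchinson1981}. Our algorithm explores by using its uncertainty as a reward, as do those of \citet{wang2020} and \citet{kaufmann2021}.

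\bmhead{Changing rewards} \citet{wu2021} study tabular online RL in which an adversary announces a reward before each episode, and they relate it to reward-free exploration. Our third problem is a Lipschitz version of theirs.

\bmhead{Coverability and confidence sets} It is classical that the $A^m$ open-loop action sequences of length $m$ cover all policies \citep{kearns1999}. \citet{xie2023} showed that a measure dominating all occupancy measures makes online exploration possible even if the learner does not know it. We adapt their potential argument to a setting where domination holds only after a short transport. Their bounds multiply the mass of the dominating measure by the entropy of the function class, which here would suggest the exponent $d+\kappa+2$. To reach $d+\max\{2,\kappa\}$, we test models against value functions \citep{ayoub2020} with a statistic built from three known tools. These are the method of mixtures \citep{abbasi2011}, the sparse mixture over data streams of \citet{xie2013}, and dyadic chaining \citep{dudley1969}.

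\section{Problem formulation}\label{sec:problem}

Write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the maximum norm and $e_1$ is the first coordinate vector. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $d$, $A$ and $\lambda_p$. In $\widetilde O$ and $\widetilde\Theta$, powers of $\log(HK)$ are hidden as well. An MDP with horizon $H$ has the following components.

(1). The state space is $\cS=[0,1]^d$ and the action space is $\cA=\{0,\dots,A-1\}$, with $A\ge2$. For pairs $x=(s,a)$ and $x'=(s',a')$ let $\rho(x,x')=\|s-s'\|+\one[a\ne a']$. Every episode starts at $s_1=0$.

(2). The unknown model is a sequence $P=(P_h)_{h\in[H]}$ of transition kernels. We write $P_hf(x)=\int f(s')P_h(ds'|x)$.

(3). A reward is a sequence $r=(r_h)_{h\in[H]}$ of functions $r_h:\cS\times\cA\to[0,1]$.

\begin{assumption}[Contraction]\label{ass}
For a known $\lambda_p\in(0,1)$ and all $h,x,x'$,
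\[
W_1\big(P_h(\cdot|x),P_h(\cdot|x')\big)\le\lambda_p\rho(x,x'),\qquad |r_h(x)-r_h(x')|\le\rho(x,x'),
\]
where $W_1$ is the $1$-Wasserstein distance.
\end{assumption}

This is the Lipschitz assumption of \citet{long2026} with $\lambda_r=1$. Let $\cP$ and $\cG$ be the sets of models and rewards that satisfy it. Let $\cF$ be the set of $1$-Lipschitz functions $\cS\to[0,1]$.

A policy is a sequence of Borel maps $\pi_h:\cS\to\cA$. We write $\E^\pi$ for the expectation over a fresh trajectory $x_h=(s_h,a_h)$, $h\in[H]$, of $\pi$ in the true model $P$. The value of $\pi$ is $V^\pi(P,r)=\E^\pi\sum_hr_h(x_h)$, and $V^*(P,r)$ is the largest value. The optimal value functions satisfy $Q_h^*=r_h+P_hV_{h+1}^*$, $V_h^*=\max_aQ_h^*(\cdot,a)$ and $V_{H+1}^*=0$. Let $\pi^{P,r}$ be the greedy policy, with ties broken in favour of the smallest action. Put $L=1/(1-\lambda_p)$. Since $1+\lambda_pL=L$, backward induction gives the following standard fact.

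\begin{lemma}\label{lem:lip}
For $P\in\cP$ and $r\in\cG$, the functions $Q_h^*$ and $V_h^*$ are $L$-Lipschitz.
\end{lemma}

A \emph{planner} $\Pi$ assigns a possibly random policy $\Pi(r)$ to each $r\in\cG$. Its error is
\[
\Err_P(\Pi)=\sup_{r\in\cG}\big(V^*(P,r)-V^{\Pi(r)}(P,r)\big),
\]
where the value of a random policy is its mean value. A model $\widehat P$ defines the planner $r\mapsto\pi^{\widehat P,r}$, whose error we write $\Err_P(\widehat P)$. Our lower bounds allow any planner, whereas our algorithm returns a model.

A learner plays policies $\pi^1,\dots,\pi^K$, possibly at random, and observes the transitions $(x_h^k,s_{h+1}^k)$. If the reward $r^k$ is specified for episode $k$, its regret is
\[
\cR(K)=\sum_{k=1}^K\big(V^*(P,r^k)-V^{\pi^k}(P,r^k)\big).
\]
We study three problems.
\begin{enumerate}
\item[(I)] \emph{Reward-free exploration.} No reward is given. After $K$ episodes the learner returns a planner $\Pi$.
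\item[(II)] \emph{Regret with a reusable model.} One known reward is used in all episodes, as in \citet{long2026}. After $K$ episodes the learner also returns a planner $\Pi$.
\item[(III)] \emph{Regret with changing rewards.} Before episode $k$, an adversary who knows $P$ and the earlier transitions announces $r^k\in\cG$. The learner is \emph{transition-based}: given the past, the law of $\pi^k$ depends only on $r^k$ and on the list of earlier transitions.
\end{enumerate}
Any algorithm that plans afresh from its stored transitions and the current reward is transition-based. KBVI-BUCB is an example. In (I) and (II) the learner is unrestricted.

\section{Algorithm}\label{sec:alg}

This section describes the procedure that matches the lower bounds.

\subsection{Algorithm}

The learner keeps a decreasing sequence of confidence sets $\cP^k\subseteq\cP$, defined in Section~\ref{sec:conf}. In each episode it follows the greedy policy of the most favourable model in $\cP^k$. When no reward is given, it picks one from
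\[
\cG^k=\Big\{\big(\tfrac12|(P_h'-P_h'')f_h|\big)_{h\in[H]}:\ P',P''\in\cP^k,\ f_1,\dots,f_H\in\cF\Big\}\subseteq\cG.
\]
These rewards measure the disagreement between plausible models.

\begin{algorithm}[h]
\caption{Optimistic planning with a shared error budget}\label{alg}
\begin{algorithmic}[1]
\Require $K$, $H$, $\lambda_p$, $\delta$, and a bandwidth $\sigma=2^{-J}$ with $J\ge1$
\For{$k\in[K]$}
\State Compute $\cP^k$ from \eqref{eq:conf}
\State If a reward $r^k$ is given, choose $P^k\in\cP^k$ maximizing $V^*(P^k,r^k)$
\State Otherwise, choose $(P^k,r^k)\in\cP^k\times\cG^k$ maximizing $V^*(P^k,r^k)$
\State Play $\pi^k=\pi^{P^k,r^k}$ and store the transitions
\EndFor
\State \textbf{Return} any $\widehat P\in\cP^K$
\end{algorithmic}
\end{algorithm}

By the Arzel\`a--Ascoli theorem, $\cP$ and $\cF$ are compact for uniform convergence. The sets $\cP^k$ are closed and $V^*$ is continuous, so the maxima are attained and can be selected measurably. If $\cP^k$ is empty, the choices are arbitrary.

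\subsection{Confidence sets for the transition model}\label{sec:conf}

\bmhead{1. Cells and residuals} Partition $\cS$ into dyadic cubes of side $\sigma$. A \emph{cell} is the product of such a cube with one action, so there are $X=A\sigma^{-d}$ cells. For a cell $B$, a model $P'$ and a bounded function $f$, set
\[
C_h^k(B)=1+\sum_{l<k}\one[x_h^l\in B],\qquad
Z_h^k(B;P',f)=\sum_{l<k}\one[x_h^l\in B]\big(f(s_{h+1}^l)-P_h'f(x_h^l)\big).
\]
The ratio $Z_h^k/C_h^k$ is a regularized local average that estimates $(P_h-P_h')f$ on $B$.

\bmhead{2. Bonus and excess} With $\eta=\log(8HKX/\delta)$, let
\[
b_h^k(B)=5\sqrt{\frac{\eta}{C_h^k(B)}}+2\sigma,\qquad
\xi_h^k(B;P',f)=\bigg(\frac{|Z_h^k(B;P',f)|}{C_h^k(B)}-b_h^k(B)\bigg)_+.
\]
The bonus $b_h^k$ has the size needed for one fixed function. A function chosen after seeing the data can exceed it, and $\xi_h^k$ is the excess.

\bmhead{3. A shared budget} We limit the total excess of each function over all cells. With $\beta=36J^2\eta\max\{1,\sigma^{2-d}\}$, define
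\begin{equation}\label{eq:conf}
\cP^k=\Big\{P'\in\cP:\ \sum_BC_h^l(B)\,\xi_h^l(B;P',f)^2\le\beta\ \text{ for all }l\le k,\ h\in[H],\ f\in\cF\Big\}.
\end{equation}

\section{Theoretical guarantee}\label{sec:theory}

We state the lower bounds first and then the matching upper bounds. Recall $\kappa$, $D$ and $N_H$ from \eqref{eq:kappa} and \eqref{eq:N}.

\begin{theorem}\label{thm:lower}
There are $c,\eps_0>0$, depending only on $d$, $A$ and $\lambda_p$, such that the following holds for all $H\ge3$ and $\eps\in(0,\eps_0]$, with $\iota=\log(1/\eps)$.
\begin{enumerate}
\item[(I)] If $K\le cN_H(\eps)$, every learner has $\sup_{P\in\cP}\E\,\Err_P(\Pi)\ge cH\eps/\iota$.
\item[(II)] There is a reward in $\cG$ for which every learner, for every $K$, has
\[
\sup_{P\in\cP}\E\,\cR(K)\ge cHN_H(\eps)/\iota\qquad\text{or}\qquad\sup_{P\in\cP}\E\,\Err_P(\Pi)\ge cH\eps/\iota.
\]
\item[(III)] If $K\le cN_H(\eps)/\iota$, then for every transition-based learner there are a model in $\cP$ and an adversary such that $\E\,\cR(K)\ge cHK\eps/\iota$.
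\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1/2]$, $\delta\in(0,1)$ and $K\ge N_H(\eps)$. Run Algorithm~\ref{alg} with $\sigma\in(\eps/2,\eps]$ in any model $P\in\cP$. Against any adversary, with probability at least $1-\delta$,
\[
\cR(K)\lesssim HK\eps\log^3(HK/\delta).
\]
If no rewards are given, then with probability at least $1-\delta$,
\[
\Err_P(\widehat P)\lesssim H\eps\log^3(HK/\delta).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

Once the horizon is logarithmic in $K$, the two theorems reduce to power laws.

\begin{corollary}\label{cor}
Let $K$ exceed a constant depending on $d$, $A$ and $\lambda_p$, and let $H\ge\log_AK$. Taking the infimum over learners and the supremum over instances of each problem,
\begin{align*}
\text{(I)}&&\inf\sup\ \E\,\Err_P(\Pi)&=\widetilde\Theta\big(HK^{-\frac1D}\big),\\
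\text{(II)}&&\inf\sup\ \max\big\{\E\,\cR(K),\ K\,\E\,\Err_P(\Pi)\big\}&=\widetilde\Theta\big(HK^{\frac{D}{D+1}}\big),\\
\text{(III)}&&\inf\sup\ \E\,\cR(K)&=\widetilde\Theta\big(HK^{\frac{D-1}{D}}\big).
\end{align*}
\end{corollary}
\begin{proof}
We have $N_H(\eps)\le\eps^{-D}$, with equality if $\eps^{-\kappa}\le A^H$. For the upper bounds use Theorem~\ref{thm:upper} with $\delta=1/K$. In (I) and (III) take $\eps=K^{-1/D}$. In (II) take $\eps=K^{-1/(D+1)}$, explore without rewards for $\lceil\eps^{-D}\rceil$ episodes, and then follow the greedy policy of $\widehat P$. The regret is at most $H\lceil\eps^{-D}\rceil+K\,\Err_P(\widehat P)$, and $\eps^{-D}=K\eps=K^{D/(D+1)}$.

For the lower bounds use Theorem~\ref{thm:lower}, with $\eps=(K\log^2K)^{-1/D}$ in (I) and (III) and $\eps=K^{-1/(D+1)}$ in (II). Since $D\ge2\kappa$, both choices satisfy $\eps^{-\kappa}\le K\le A^H$ for large $K$. Hence $N_H(\eps)=\eps^{-D}$, and the conditions on $K$ in (I) and (III) hold.
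\end{proof}

Several comments on these rates are in order.

First, let $d\ge2$ and $A\lambda_p^d\ge1$. Then $D=2d=d_{SA}+d_S$, so $N_H(\sigma)$ has the order of $|\cC_\sigma||\widetilde\cC_\sigma|$ for long horizons. The exponent in (II) is then exactly that of \citet{long2026}. A learner that guarantees a smaller exponent for its regret cannot return a model that plans equally well for other rewards. This is not a lower bound on regret alone, and we do not claim that KBVI-BUCB returns such a model.

Second, for $d\ge3$ the exponent has three regimes:
\[
D=\begin{cases}
d+2, & A\lambda_p^2\le1,\\
d+\log A/\log(1/\lambda_p), & A\lambda_p^d<1<A\lambda_p^2,\\
2d, & A\lambda_p^d\ge1.
\end{cases}
\]
For example, with $d=10$ and $A=4$, the rates $\lambda_p=1/2$, $2^{-1/2}$ and $2^{-1/5}$ give $D=12$, $14$ and $20$. In the first regime the lower bound uses a single known reward, so serving all rewards costs only logarithmic factors. In the other two, $N_H(\eps)$ grows like $A^H$ for $2\log_A(1/\eps)\le H\le\kappa\log_A(1/\eps)$ and is constant in $H$ on either side.

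Third, a constant reward sequence is allowed in (III). In our setting, the upper bound $\widetilde O(HK^{1-1/D})$, which holds for every $H$, improves on that of \citet{long2026} in $H$, and also in $K$ when $d\ge2$. It is $o(HK)$ once $K$ exceeds a power of $\log H$.

Finally, the new lower bound is not caused by variance. In the instances behind it, every conditional variance of the optimal value function is at most $\eps^2$, so a Bernstein-type bonus cannot avoid it. Nor can the saving in the upper bound come from estimating individual transition laws, as the next statement shows.

\begin{proposition}\label{prop:W1}
Let $H\ge2$, $\eps\le1/100$ and $K\le(4\eps)^{-2d}/2$. For every learner and every estimated kernel $\widehat P_2$,
\[
\sup_{P\in\cP}\E\,W_1\big(\widehat P_2(\cdot|s_2,0),P_2(\cdot|s_2,0)\big)\ge\lambda_p\eps/4,
\]
where $s_2$ is a fresh draw from $P_1(\cdot|0,0)$.
\end{proposition}

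The proof is in Appendix~\ref{app:W1}. Thus, for $d\ge3$ and $A\lambda_p^d<1$, planning for all rewards is polynomially cheaper than estimating the model in $W_1$.

\section{Technique overview}\label{sec:overview}

The proofs have four parts. The first two give the new term of the lower bound, and the last two give the upper bound.

\subsection{A Self-similar Tree}

Each action applies a similarity of ratio $A^{-1/\kappa}\le\lambda_p$ to the cube. After $O(\log(1/\eps))$ steps, the agent can be at any of about $\eps^{-\kappa}$ leaves that are $2\eps$ apart. At a leaf, one action moves the state to a random point of a grid of about $\eps^{-d}$ points and shifts it by $\pm\lambda_p\eps/2$. The sign is hidden and depends on the leaf and on the grid point. This block is repeated along the horizon with new signs.

\subsection{Counting Planners}

A reward can draw the agent to one leaf and make the best action there depend on any chosen signed sum of its hidden signs. A planner that is good for all rewards therefore determines most of the signs, and so it is good for an exponentially small fraction of the models. It remains to count the planners that a learner can produce. The count does not depend on how the actions were chosen, so it also applies when the rewards depend on the model.

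\subsection{A Good Event}

For one function $f$, the errors in different cells behave like independent variables. At confidence $1-\delta$, their total squared excess over the bonus is $O(\log(1/\delta))$, however many cells there are. Chaining over $\cF$ raises this to $\beta\approx\sigma^{2-d}$ for $d\ge2$. The entropy of $\cF$ is thus charged once to all cells together.

\subsection{Regret Analysis}

A data-dependent value function can place all its excess on a few cells. This matters only if a policy can reach those cells often. By contraction, each occupancy measure is within transport distance $\sigma$ of a measure dominated by one fixed measure of mass $M\lesssim\min\{A^H,\sigma^{-\kappa}\}$. A potential argument then bounds the cumulative error at each step by
\[
\widetilde O\big(K\sigma+M+\sqrt{XK}+\sqrt{\beta MK}\big).
\]
The last two terms fall to $K\sigma$ at $K\approx\sigma^{-d-2}$ and $K\approx M\sigma^{-d}$, which are the two terms of \eqref{eq:N}.

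\section{Discussion}\label{sec:discussion}

For a learner that must keep a reusable model, we have determined how far the bound of \citet{long2026} can be improved when there are finitely many actions. Up to logarithms, the dependence on $H$ is linear. For $d\ge3$, the exponent of $K$ can be lowered exactly when $A\lambda_p^d<1$, and its best value is $D/(D+1)$.

The upper and lower bounds differ by logarithmic factors. The upper bounds use a fixed initial state, and we have not treated continuous actions. Algorithm~\ref{alg} optimizes over a set of models and is not claimed to be computationally efficient. We do not know whether value iteration in a kernel-smoothed model can reach the exponent $D$.

The lower bound in (III) is proved only for transition-based learners. An adversary who knows $P$ reveals information about it through the rewards, and a learner that stores past rewards might use that information. The minimax regret of such learners in the contractive class is not determined here.

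\appendix

\section{Auxiliary results}\label{app:aux}

We use Ville's inequality: a nonnegative supermartingale with initial value at most $y$ ever exceeds $y/\delta$ with probability at most $\delta$. We also use two standard lemmas.

\begin{lemma}[Simulation]\label{lem:sim}
For $P'\in\cP$ and $r\in\cG$ there are $f_1,\dots,f_H\in\cF$ such that every policy $\pi$ satisfies
\[
V^\pi(P,r)\le V^*(P',r)+L\sum_{h=1}^H\E^\pi\big[(P_h-P_h')f_h(x_h)\big],
\]
with equality for $\pi=\pi^{P',r}$.
\end{lemma}
\begin{proof}
Let $Q_h'$ and $V_h'$ be the optimal value functions of $(P',r)$. Put $f_h=(V_{h+1}'-\min V_{h+1}')/L$. This function is in $\cF$ by Lemma~\ref{lem:lip}, since $\cS$ has diameter one. Telescoping gives
\[
V^\pi(P,r)-V_1'(0)=\sum_h\E^\pi\big[Q_h'(x_h)-V_h'(s_h)+(P_h-P_h')V_{h+1}'(x_h)\big].
\]
The difference $Q_h'(x_h)-V_h'(s_h)$ is nonpositive, and it is zero for the greedy policy.
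\end{proof}

For $z\in\cS$ define the bump $\phi_z(s)=(\eps-\|s-z\|)_+$.

\begin{lemma}\label{lem:bump}
If the points $z_u$ are at least $2\eps$ apart and $|\theta_u|\le1$, then $\sum_u\theta_u\phi_{z_u}$ is $1$-Lipschitz, is bounded by $\eps$, and equals $\theta_u\eps$ at $z_u$.
\end{lemma}
\begin{proof}
At most one bump is positive at any point, and each bump is $1$-Lipschitz. If $\phi_{z_u}(s)>0$ and $\phi_{z_v}(s')>0$ with $u\ne v$, then
$\phi_{z_u}(s)+\phi_{z_v}(s')=2\eps-\|s-z_u\|-\|s'-z_v\|\le\|s-s'\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set
\[
\omega=A^{-1/\kappa},\qquad\gamma=\frac{\lambda_p(1-\lambda_p)}{A},\qquad\eps_0=\min\Big\{\frac1{100},\frac\gamma2\Big\},\qquad\alpha=\frac{\lambda_p\eps}2.
\]
By \eqref{eq:kappa}, $\omega\le\lambda_p$ and $A\omega^d\le1$. Let $y_1,\dots,y_n$ be a maximal grid of spacing $2\eps$ in $[1/4,3/4]^d$, so that $(4\eps)^{-d}\le n\le\eps^{-d}$.

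We use two families of models. In both, the horizon is divided into $T$ blocks of equal length, followed by fewer leftover steps than a block contains. The last two steps of a block are its \emph{decision step} and its \emph{payoff step}. A payoff step or a leftover step always leads to the state $0$, so every block starts at $0$. Playing action $1$ at a decision step is called a \emph{probe}, and $\mathsf Q$ denotes the total number of probes made by the learner.

\subsection{The first family}

Let $R$ be the cyclic permutation of the coordinates and define
\[
F(s,a)=\omega Rs+\gamma ae_1.
\]
This map takes values in $\cS$, because $\omega+\gamma A\le1$. It is $\lambda_p$-Lipschitz for $\rho$, because $\omega\le\lambda_p$ and $\gamma A\le\lambda_p$. For a word $u\in\cA^m$, the \emph{leaf} $z_u$ is the point reached from $0$ by applying $F$ with the actions $u_1,\dots,u_m$.

\begin{lemma}\label{lem:tree}
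Distinct words $u,v\in\cA^m$ satisfy $\|z_u-z_v\|\ge\gamma\omega^{m-1}$.
\end{lemma}
\begin{proof}
We have $z_u=\gamma\sum_{j=0}^{m-1}\omega^ju_{m-j}R^je_1$. Let $j$ be the smallest index with $u_{m-j}\ne v_{m-j}$, let $p=\lfloor(m-1-j)/d\rfloor$, and let $q=\omega^d$. Only the indices $j,j+d,\dots,j+pd$ contribute to the coordinate of $z_u-z_v$ along $R^je_1$. Since $Aq\le1$, we have $(A-1)q^i\le q^{i-1}-q^i$. That coordinate therefore has absolute value at least
\[
\gamma\omega^j\Big(1-(A-1)\sum_{i=1}^pq^i\Big)\ge\gamma\omega^jq^p\ge\gamma\omega^{m-1}.\qedhere
\]
\end{proof}

Let $m_0\ge1$ be the largest integer with $\gamma\omega^{m_0-1}\ge2\eps$. Then $m_0\lesssim\iota$ and $A^{m_0}=\omega^{-\kappa m_0}>(\gamma/2\eps)^\kappa$. Take $m=\min\{m_0,H-2\}$ and use $T=\lfloor H/(m+2)\rfloor\ge1$ blocks of length $m+2$. The leaves are at least $2\eps$ apart, and
\begin{equation}\label{eq:sizes}
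A^m\gtrsim\min\{A^H,\eps^{-\kappa}\},\qquad T\gtrsim H/\iota.
\end{equation}

\bmhead{Models} The parameter is an array $\theta=(\theta_{t,u,i})$ of $I=TA^mn$ signs, indexed by $t\in[T]$, $u\in\cA^m$ and $i\in[n]$. In the model $P^\theta$, the first $m$ steps of each block follow the deterministic map $F$. At the decision step of block $t$, an index $i$ is drawn uniformly from $[n]$, and the pair $(s,a)$ leads to
\[
y_i+\one[a=1]\,\frac{\lambda_p}2\sum_u\theta_{t,u,i}\,\phi_{z_u}(s)\,e_1\ \in\ \cS.
\]
Couple two such transitions by using the same $i$. By Lemma~\ref{lem:bump}, their distance is at most $\frac{\lambda_p}2\|s-s'\|+\alpha\one[a\ne a']$. Hence $P^\theta\in\cP$. On any trajectory, the state at a decision step is a leaf $z_v$. The next state is $y_i+\alpha\theta_{t,v,i}e_1$ after a probe and $y_i$ otherwise.

\bmhead{Test rewards} For each $\tau\in\{-1,0,1\}^n$ fix $f_\tau\in\cF$ with
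\begin{equation}\label{eq:ftau}
f_\tau(y_i+we_1)=\tfrac12+\tau_iw\qquad\text{for all }i\in[n],\ |w|\le\alpha.
\end{equation}
Such a function exists. Distinct segments in \eqref{eq:ftau} are at least $2\eps-2\alpha\ge2\alpha$ apart, so the prescribed values are $1$-Lipschitz. They can then be extended to $\cS$ and clipped to $[0,1]$.

A \emph{test reward} is specified by a pair $(u_t,\tau_t)$ for each block $t$. It pays $\phi_{z_{u_t}}(s)$ at the decision step, $f_{\tau_t}(s)$ at the payoff step, and zero elsewhere. There are finitely many test rewards, and all are in $\cG$. Let $\mathrm{err}_\theta(\Pi)$ be the largest loss of $\Pi$ in $P^\theta$ over the test rewards. Then $\mathrm{err}_\theta(\Pi)\le\Err_{P^\theta}(\Pi)$.

\begin{lemma}\label{lem:pack}
For every planner $\Pi$, the fraction of arrays $\theta$ with $\mathrm{err}_\theta(\Pi)\le\alpha T/8$ is at most $e^{-I/8}$.
\end{lemma}
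\begin{proof}
Fix two arrays $\theta$ and $\theta'$. In each block $t$, choose $u_t$ to maximize the Hamming distance between the vectors $\theta_{t,u},\theta'_{t,u}\in\{\pm1\}^n$, and call the maximum $\Delta_t$. Put $\tau_t=(\theta_{t,u_t}-\theta'_{t,u_t})/2$. Then
\[
\langle\theta_{t,u_t},\tau_t\rangle=\Delta_t=-\langle\theta'_{t,u_t},\tau_t\rangle.
\]
Consider the resulting test reward. In block $t$, a policy chooses a leaf $z_v$ and whether to probe ($g=1$) or not ($g=0$). Its expected reward in that block under $P^\theta$ is
\[
\eps\one[v=u_t]+\tfrac12+g\,\alpha\langle\theta_{t,v},\tau_t\rangle/n.
\]
The choices in different blocks do not constrain each other, so the total loss is a sum of nonnegative block losses. There are three cases.
\begin{itemize}
\item If $v\ne u_t$, the block loss under $\theta$ is at least $\eps-\alpha\ge\alpha\Delta_t/n$.
\item If $v=u_t$ and $g=0$, the block loss under $\theta$ is at least $\alpha\Delta_t/n$.
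\item If $v=u_t$ and $g=1$, the block loss under $\theta'$ is at least $\alpha\Delta_t/n$.
\end{itemize}
Sum over the blocks and average over the policy that $\Pi$ assigns to this reward. Writing $d_{\mathrm{Ham}}$ for the Hamming distance, we obtain
\[
\mathrm{err}_\theta(\Pi)+\mathrm{err}_{\theta'}(\Pi)\ge\frac\alpha n\sum_t\Delta_t\ge\frac{\alpha}{A^mn}\,d_{\mathrm{Ham}}(\theta,\theta').
\]
If both errors are at most $\alpha T/8$, then $d_{\mathrm{Ham}}(\theta,\theta')\le I/4$. All arrays with such an error thus lie in one Hamming ball of radius $I/4$. By Hoeffding's inequality, this ball holds a fraction at most $e^{-I/8}$ of all arrays.
\end{proof}

\begin{lemma}\label{lem:fam1}
Let $\theta$ be uniformly distributed. Suppose that a learner receives no reward, or a fixed one, and returns a planner $\Pi$. If $\E\,\mathsf Q\le TA^mn/64$, then $\E\,\mathrm{err}_\theta(\Pi)\ge\alpha T/16$.
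\end{lemma}
\begin{proof}
Draw the learner's random seed and the indices $i$ of all decision steps in advance, and condition on them. They are independent of $\theta$. The run is now a binary decision tree that reads one sign of $\theta$ at each probe. It can return at most $2^{I/16}$ different planners after at most $I/16$ probes. By Lemma~\ref{lem:pack},
\[
\pr\big(\mathsf Q\le I/16,\ \mathrm{err}_\theta(\Pi)\le\alpha T/8\big)\le2^{I/16}e^{-I/8}\le e^{-I/16}\le\tfrac14,
\]
because $I\ge n\ge25$. Markov's inequality gives $\pr(\mathsf Q>I/16)\le1/4$. So the error exceeds $\alpha T/8$ with probability at least $1/2$.
\end{proof}

\subsection{The second family}

This is the usual contextual bandit construction. Use $T=\lfloor H/3\rfloor$ blocks of length three, and signs $\theta_{t,i}$ with $t\in[T]$ and $i\in[n]$. The first step of a block leads to a uniformly chosen $y_i$, whatever the state and action. At the decision step of block $t$, the pair $(s,a)$ leads to $\lambda_pe_1$ with probability
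\[
\tfrac12+\one[a=1]\sum_i\theta_{t,i}\,\phi_{y_i}(s),
\]
and to $0$ otherwise. The $W_1$ distance between two such laws is $\lambda_p$ times the difference of the probabilities. By Lemma~\ref{lem:bump}, these models, again written $P^\theta$, are in $\cP$. Let $r^\dagger\in\cG$ pay the first coordinate of the state at payoff steps and zero elsewhere.

\begin{lemma}\label{lem:fam2}
Let $\theta$ be uniformly distributed. Suppose that a learner receives no reward, or a fixed one, and produces a random policy $\pi$. If $\E\,\mathsf Q\le Tn/(32\eps^2)$, then
\[
\E\big[V^*(P^\theta,r^\dagger)-V^\pi(P^\theta,r^\dagger)\big]\ge\lambda_p\eps T/4.
\]
\end{lemma}
\begin{proof}
Put $\widehat\theta_{t,i}=1$ if $\pi$ probes at $y_i$ in block $t$, and $\widehat\theta_{t,i}=-1$ otherwise. The loss of $\pi$ is $\lambda_p\eps\,d_{\mathrm{Ham}}(\widehat\theta,\theta)/n$. Let $\mathsf Q_{t,i}$ count the learner's probes at $y_i$ in block $t$. By the chain rule, the Kullback--Leibler divergence from the law of the run under $\theta$ to its law with $\theta_{t,i}$ flipped is
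\[
\E_\theta[\mathsf Q_{t,i}]\cdot2\eps\log\frac{1+2\eps}{1-2\eps}\le16\eps^2\,\E_\theta[\mathsf Q_{t,i}].
\]
By Pinsker's inequality, the probabilities that $\widehat\theta_{t,i}$ is wrong under these two arrays sum to at least $1-(8\eps^2\E_\theta\mathsf Q_{t,i})^{1/2}$. Average over $\theta$ and $(t,i)$ and apply Jensen's inequality:
\[
\frac{\E\,d_{\mathrm{Ham}}(\widehat\theta,\theta)}{Tn}\ge\frac12\bigg(1-\sqrt{\frac{8\eps^2\,\E\,\mathsf Q}{Tn}}\bigg)\ge\frac14.\qedhere
\]
\end{proof}

\subsection{Putting them together}

If $\min\{A^H,\eps^{-\kappa}\}\ge\eps^{-2}$, use the first family and put $N'=A^mn/64$. Otherwise use the second and put $N'=n/(32\eps^2)$. By \eqref{eq:sizes}, in both cases $N'\gtrsim N_H(\eps)$ and $T\gtrsim H/\iota$. For uniform $\theta$, Lemma~\ref{lem:fam1}, or Lemma~\ref{lem:fam2} with $\pi=\Pi(r^\dagger)$, gives
\begin{equation}\label{eq:dichotomy}
\E\,\mathsf Q\le TN'\quad\Longrightarrow\quad\E\,\Err_{P^\theta}(\Pi)\ge\lambda_p\eps T/32.
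\end{equation}

\bmhead{Part (I)} We always have $\mathsf Q\le TK$. So \eqref{eq:dichotomy} applies whenever $K\le N'$.

\bmhead{Part (II)} Let the specified reward be $\one[a\ne1]$ at decision steps and zero elsewhere. It belongs to $\cG$. The loss of a policy is its expected number of probes, so $\E\,\cR(K)=\E\,\mathsf Q$. Either this exceeds $TN'$ on average over $\theta$, or \eqref{eq:dichotomy} applies.

\bmhead{Part (III)} In the second family the adversary always announces $r^\dagger$. If $K\le N'$, Lemma~\ref{lem:fam2} applies to each $\pi^k$. The regret averaged over $\theta$ is then at least $K\lambda_p\eps T/4$.

In the first family, a trajectory is determined by its $H$ actions and by its $T$ states at payoff steps. Whatever $\theta$ is, each of these states is one of the $3n$ points $y_i$, $y_i\pm\alpha e_1$. The whole family therefore has at most $W=A^H(3n)^T$ possible trajectories, and $\log W\lesssim T\iota$ by \eqref{eq:sizes}. There are at most $W^K$ lists of fewer than $K$ trajectories.

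For a transition-based learner, each such list defines a planner, which maps the announced reward to the law of the next policy. If $K\le cN_H(\eps)/\iota$ and $c$ is small enough, then $K\log W<I/8$. By Lemma~\ref{lem:pack}, there is then one array $\theta$ for which all of these planners have $\mathrm{err}_\theta>\alpha T/8$. In the model $P^\theta$, let the adversary announce the worst test reward for the current list. Every episode has conditional expected loss above $\alpha T/8$, so $\E\,\cR(K)\ge K\alpha T/8\gtrsim HK\eps/\iota$.\qed

\subsection{Proof of Proposition \ref{prop:W1}}\label{app:W1}

Take uniform signs $\theta_{u,i}$ with $u,i\in[n]$. Under every action, the first step leads to a uniformly chosen $y_u$. The second step leads from $s$ to $y_i+\frac{\lambda_p}2\sum_u\theta_{u,i}\phi_{y_u}(s)e_1$, with $i$ uniform. Later steps lead to $0$. These models are in $\cP$ by Lemma~\ref{lem:bump}.

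Condition on the learner's seed and on the $K$ index pairs $(u,i)$ that occur. At least $n^2/2$ signs are never observed. Let $\theta'$ be $\theta$ with all unobserved signs flipped. Then $\theta'$ is also uniform and yields the same estimate. If row $u$ has $\Delta_u$ unobserved signs, the function $f_\tau$ of \eqref{eq:ftau} with $\tau=(\theta_u-\theta_u')/2$ shows that
\[
W_1\big(P_2^\theta(\cdot|y_u,0),P_2^{\theta'}(\cdot|y_u,0)\big)\ge2\alpha\Delta_u/n.
\]
The mean of the right side over $u$ is at least $\alpha$. By the triangle inequality, the expected error is at least $\alpha/2$.\qed

\section{A good event}\label{app:good}

In this appendix and the next, each policy $\pi^k$ may depend in any way on what happened before episode $k$. Define
\[
q_h^l(B)=\E^{\pi^l}\one[x_h\in B],\qquad\bar C_h^k(B)=1+\sum_{l<k}q_h^l(B),
\]
and the event
\[
\mathcal E=\{P\in\cP^K\}\cap\big\{\bar C_h^k(B)\le3\eta\,C_h^k(B)\text{ for all }h\in[H],\ k\in[K]\text{ and cells }B\big\}.
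\]

\begin{lemma}\label{lem:good}
$\pr(\mathcal E)\ge1-\delta$.
\end{lemma}
\begin{proof}
Fix $h$ and omit it from the notation. Write $Z^k(B;f)=Z_h^k(B;P,f)$, and note that $\eta\ge2$.

\bmhead{Step 1: one function} Fix $g$ with $|g|\le1$. By Hoeffding's lemma, given the past up to $x_h^k$, the variable $g(s_{h+1}^k)-P_hg(x_h^k)$ has moment generating function at most $e^{w^2/2}$. Hence, for each real $w$ and each cell $B$,
\[
\exp\big(wZ^k(B;g)-w^2(C^k(B)-1)/2\big)
\]
is a supermartingale in $k$. Integrating over a standard normal $w$ shows the same for
\[
Y^k(B)=C^k(B)^{-1/2}\exp\bigg(\frac{Z^k(B;g)^2}{2C^k(B)}\bigg).
\]
Given $x_h^k$, only the term of the cell that contains $x_h^k$ changes in episode $k$. So the product $\prod_B(1+Y^k(B)/X)$ is also a supermartingale. Its initial value is $(1+1/X)^X\le e$. By Ville's inequality, with probability at least $1-\delta'$ it stays at most $e/\delta'$.

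For $k\le K$ we have $\log(X\sqrt{C^k(B)})\le\eta$, and therefore
\[
2\log\Big(1+\frac{Y^k(B)}X\Big)\ge\bigg(\frac{Z^k(B;g)^2}{C^k(B)}-2\eta\bigg)_+\ge\bigg(\frac{|Z^k(B;g)|}{\sqrt{C^k(B)}}-\sqrt{2\eta}\bigg)_+^2.
\]
Thus, with probability at least $1-\delta'$, for all $k\le K$,
\begin{equation}\label{eq:one}
\sum_B\bigg(\frac{|Z^k(B;g)|}{\sqrt{C^k(B)}}-\sqrt{2\eta}\bigg)_+^2\le2\log(e/\delta').
\end{equation}

\bmhead{Step 2: chaining} For $j\in[J]$, let $\mathcal U_j$ be the set of functions that are constant on dyadic cubes of side $2^{-j}$ and take values in $\{0,\pm\frac13,\pm\frac23,\pm1\}$. It has $7^{2^{jd}}$ elements. Apply \eqref{eq:one} to every $h$, every $j$ and every $g\in\mathcal U_j$, with $\delta'=\delta/(2HJ|\mathcal U_j|)$. All these bounds hold together with probability at least $1-\delta/2$. For $g\in\mathcal U_j$, the right side of \eqref{eq:one} is at most $2(\eta+2^{jd}\log7)\le4\eta2^{jd}$.

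Let $f\in\cF$. For $0\le j\le J$, define $f^{(j)}$ on each dyadic cube of side $2^{-j}$ as the value of $f$ at its centre, rounded to the nearest multiple of $2^{-j}$. Then $|f-f^{(j)}|\le2^{-j}$, the function $f^{(0)}$ is constant, and
\[
f^{(j)}-f^{(j-1)}=3\cdot2^{-j}g_j\qquad\text{with }g_j\in\mathcal U_j.
\]
The residual $Z^k(B;\cdot)$ is linear and vanishes on constants, and $|Z^k(B;f-f^{(J)})|\le2\sigma C^k(B)$. Since $\sum_{j\ge1}3\cdot2^{-j}\sqrt{2\eta}\le5\sqrt\eta$, it follows that
\[
\sqrt{C^k(B)}\,\xi^k(B;P,f)\le\sum_{j=1}^J3\cdot2^{-j}\bigg(\frac{|Z^k(B;g_j)|}{\sqrt{C^k(B)}}-\sqrt{2\eta}\bigg)_+.
\]
Minkowski's inequality over the cells gives
\[
\Big(\sum_BC^k(B)\,\xi^k(B;P,f)^2\Big)^{1/2}\le6\sqrt\eta\sum_{j=1}^J2^{j(d/2-1)}\le\sqrt\beta.
\]
Hence $P\in\cP^K$.

\bmhead{Step 3: counts} Given $\pi^k$ and the past, $\exp(-\one[x_h^k\in B])$ has mean $1-(1-e^{-1})q^k(B)\le e^{-q^k(B)/2}$. So $\exp\big((\bar C^k(B)-1)/2-(C^k(B)-1)\big)$ is a supermartingale with initial value one. Apply Ville's inequality and a union bound over $h$ and $B$. With probability at least $1-\delta/2$, for all $h$, $k$ and $B$,
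\[
\bar C^k(B)\le2C^k(B)+2\log(2HX/\delta)\le3\eta\,C^k(B).\qedhere
\]
\end{proof}

\section{Coverage and cumulative error}\label{app:cover}

Let $m_\sigma=\lceil\log(1/\sigma)/\log(1/\lambda_p)\rceil$ and
\begin{equation}\label{eq:M}
M=\min\{X,\ A^H,\ A^{m_\sigma+1}\}\le\min\{A^H,\ A^2\sigma^{-\kappa}\}.
\end{equation}

\begin{lemma}\label{lem:shadow}
For every $P\in\cP$ and $h\in[H]$ there is a measure $\mu$ on $\cS\times\cA$, of total mass at most $M$, with the following property. For every policy $\pi$ there is a random pair $(x,z)$ such that $x$ has the law of $x_h$ under $\pi$, the law of $z$ is at most $\mu$, and $\E\rho(x,z)\le\sigma$.
\end{lemma}
\begin{proof}
If $M=X$, let $\mu$ be the counting measure on the centres of the cells, and let $z$ be the centre of the cell of $x$.

Otherwise put $p=\min\{m_\sigma,h-1\}$. For a fixed word $(a_{h-p},\dots,a_h)$, start the MDP from the state $0$ at step $h-p$, play this word, and take the law of the state--action pair at step $h$. Let $\mu$ be the sum of these laws over all words. Its mass is $A^{p+1}\le M$.

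Now run $\pi$ together with a second state sequence that starts at $\tilde s_{h-p}=0$ and copies the actions $a_i=\pi_i(s_i)$. Given the past, draw $(s_{i+1},\tilde s_{i+1})$ from an optimal coupling of $P_i(\cdot|s_i,a_i)$ and $P_i(\cdot|\tilde s_i,a_i)$. Optimal couplings can be chosen as measurable functions of their marginals \citep[Corollary~5.22]{villani2009}. By Assumption~\ref{ass},
\[
\E\|s_h-\tilde s_h\|\le\lambda_p^p\,\E\|s_{h-p}\|.
\]
This is at most $\sigma$ if $p=m_\sigma$, and it is zero if $p=h-1$. Take $x=(s_h,a_h)$ and $z=(\tilde s_h,a_h)$. For nonnegative Borel functions $\varphi$ and $\psi$,
\[
\E\varphi(\tilde s_h,a_h)\le\sum_a\E\varphi(\tilde s_h,a),\qquad
\E\psi(\tilde s_{i+1})=\E P_i\psi(\tilde s_i,a_i)\le\sum_a\E P_i\psi(\tilde s_i,a).
\]
Apply the first inequality once and the second for $i=h-1,\dots,h-p$. This gives $\E\varphi(z)\le\int\varphi\,d\mu$.
\end{proof}

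\begin{lemma}\label{lem:key}
On $\mathcal E$, for every $h\in[H]$ and all sequences $P^{(k)}\in\cP^k$ and $f_k\in\cF$,
\[
\sum_{k=1}^K\E^{\pi^k}\big|(P_h^{(k)}-P_h)f_k(x_h)\big|\le\Psi:=18\eta K\sigma+2\eta M+108\eta^2\sqrt{XK}+5\eta\sqrt{\beta MK}.
\]
\end{lemma}
\begin{proof}
Fix an outcome in $\mathcal E$, so that the policies and the data are deterministic. Omit $h$ from the notation, and view functions of a cell as functions on $\cS\times\cA$. Put $G_k=|(P_h^{(k)}-P_h)f_k|$. This function takes values in $[0,1]$, and both it and $(P_h^{(k)}-P_h)f_k$ are $2$-Lipschitz.

\bmhead{Step 1: splitting the error} The difference $Z^k(B;P,f_k)-Z^k(B;P^{(k)},f_k)$ is the sum of $(P_h^{(k)}-P_h)f_k$ over the $C^k(B)-1$ earlier visits to $B$. A cell has diameter at most $\sigma$. So for $x\in B$,
\[
C^k(B)\,G_k(x)\le1+2\sigma C^k(B)+|Z^k(B;P,f_k)|+|Z^k(B;P^{(k)},f_k)|.
\]
Let $\zeta_k(B)=\xi^k(B;P,f_k)+\xi^k(B;P^{(k)},f_k)$. We have $1/C^k+2\sigma\le b^k$. Both models are in $\cP^k$, and $\bar C^k\le3\eta C^k$. Hence
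\begin{equation}\label{eq:split}
G_k\le3b^k+\zeta_k,\qquad\sum_B\bar C^k(B)\,\zeta_k(B)^2\le12\eta\beta.
\end{equation}

\bmhead{Step 2: summing the bonuses} On $\mathcal E$ we have $b^l\le2\sigma+9\eta/\sqrt{\bar C^l}$. Also $\bar C^l(B)\ge q^1(B)+\dots+q^l(B)$, so $\sum_lq^l(B)/\sqrt{\bar C^l(B)}\le2(\sum_lq^l(B))^{1/2}$. The Cauchy--Schwarz inequality over the cells gives
\begin{equation}\label{eq:bonus}
\sum_{l=1}^K\E^{\pi^l}b^l(x_h)\le2K\sigma+18\eta\sqrt{XK}.
\end{equation}

\bmhead{Step 3: comparing each policy with the earlier ones} Let $\Gamma_l$ denote expectation over the pair $(x,z)$ that Lemma~\ref{lem:shadow} provides for $\pi^l$. Let $p_l:\cS\times\cA\to[0,1]$ be the density of the law of $z$ with respect to $\mu$, and put
\[
w_k=\frac{p_k}{1+\sum_{l<k}p_l}\in[0,1].
\]
Since $w\le2\log(1+w)$ on $[0,1]$, telescoping gives the pointwise bound
\begin{equation}\label{eq:w}
\sum_{k=1}^Kw_k\le2\log(K+1)\le2\eta.
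\end{equation}
We have $\Gamma_k[G_k(x)]\le2\sigma+\int G_kp_k\,d\mu$ and $p_k=w_k+\sum_{l<k}w_kp_l$. As $G_k\le1$, this yields
\[
\Gamma_k[G_k(x)]\le2\sigma+\int w_k\,d\mu+\sum_{l<k}\Gamma_l[w_k(z)G_k(z)].
\]
For $l<k$ we have $b^k\le b^l$, so \eqref{eq:split} implies $G_k(z)\le2\rho(x,z)+3b^l(x)+\zeta_k(x)$. Sum over $k$ and use \eqref{eq:w}:
\begin{equation}\label{eq:sum}
\sum_k\Gamma_k[G_k(x)]\le2K\sigma+2\eta M+2\eta\sum_l\Gamma_l\big[2\rho(x,z)+3b^l(x)\big]+\sum_k\sum_{l<k}\Gamma_l[w_k(z)\zeta_k(x)].
\end{equation}
By Lemma~\ref{lem:shadow} and \eqref{eq:bonus}, the third term is at most $16\eta K\sigma+108\eta^2\sqrt{XK}$.

\bmhead{Step 4: the excess} The definition of $w_k$ and \eqref{eq:split} give
\[
\sum_{l<k}\Gamma_l[w_k(z)^2]\le\int w_kp_k\,d\mu\le\int w_k\,d\mu,\qquad\sum_{l<k}\Gamma_l[\zeta_k(x)^2]\le12\eta\beta.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:w}, the last term of \eqref{eq:sum} is at most
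\[
\sqrt{2\eta M}\cdot\sqrt{12\eta\beta K}\le5\eta\sqrt{\beta MK}.
\]
Adding the four terms proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We work on the event $\mathcal E$ of Lemma~\ref{lem:good}. On this event $P\in\cP^k$ for all $k\in[K]$.

\bmhead{Step 1: the size of $\Psi$} Since $\sigma\in(\eps/2,\eps]$ and $K\ge N_H(\eps)$, \eqref{eq:M} gives
\[
M\le X\lesssim\eps^{-d}\le K\eps^2,\qquad M\sigma^{2-d}\lesssim\eps^{2-d}\min\{A^H,\eps^{-\kappa}\}\le K\eps^2.
\]
Also $J\le2\eta$ and $\eta\lesssim\log(HK/\delta)$. Hence $\beta M\lesssim\eta^3K\eps^2$, and
\begin{equation}\label{eq:Psi}
\Psi\lesssim K\eps\log^3(HK/\delta).
\end{equation}

\bmhead{Step 2: regret} Whether the rewards are given or chosen by the algorithm, the equality case of Lemma~\ref{lem:sim} and Lemma~\ref{lem:key} show that
\begin{equation}\label{eq:opt}
\sum_{k=1}^K\big(V^*(P^k,r^k)-V^{\pi^k}(P,r^k)\big)\le LH\Psi.
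\end{equation}
Since $P\in\cP^k$, the choice of $P^k$ ensures $V^*(P,r^k)\le V^*(P^k,r^k)$. Thus $\cR(K)\le LH\Psi$, and \eqref{eq:Psi} gives the first claim.

\bmhead{Step 3: planning error} Suppose that no rewards are given, and let $U^k=V^*(P^k,r^k)$ be the maximum computed in episode $k$. The sets $\cP^k$ and $\cG^k$ decrease with $k$, so $U^k$ is nonincreasing. By the definition of $\cG^k$, there are $P',P''\in\cP^k$ and $f_h\in\cF$ with
\[
r_h^k\le\tfrac12|(P_h'-P_h)f_h|+\tfrac12|(P_h''-P_h)f_h|.
\]
Lemma~\ref{lem:key} therefore gives $\sum_kV^{\pi^k}(P,r^k)\le H\Psi$. Adding \eqref{eq:opt},
\[
KU^K\le\sum_kU^k\le(L+1)H\Psi.
\]
Now fix any $r\in\cG$. Take the functions $f_h$ that Lemma~\ref{lem:sim} provides for $(\widehat P,r)$, and let $g_h=\frac12|(\widehat P_h-P_h)f_h|$. Both $\widehat P$ and $P$ lie in $\cP^K$. So $g\in\cG^K$, and $V^\pi(P,g)\le U^K$ for every policy $\pi$. Applying Lemma~\ref{lem:sim} to $\pi^{P,r}$ and to $\widehat\pi=\pi^{\widehat P,r}$ gives
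\[
V^*(P,r)\le V^*(\widehat P,r)+2LU^K,\qquad V^{\widehat\pi}(P,r)\ge V^*(\widehat P,r)-2LU^K.
\]
Hence $\Err_P(\widehat P)\le4LU^K\le4L(L+1)H\Psi/K$, and \eqref{eq:Psi} gives the second claim.\qed

\end{document}
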